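# Coordinate Descent for Atomic Norm Denoising Need Not Terminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Cabric proposed a cyclic coordinate descent solver for atomic norm soft thresholding (AST). Their convergence theorem states that it reaches any positive tolerance in finitely many iterations. This work shows that the theorem is false, even for complex exponential atoms. For signal lengths $N=\ell(8k+5)$, with $\ell$ odd and $k\ge1$, and for sufficiently small tolerances, we construct a sum of $M=8\ell$ equispaced tones on which the solver runs forever. It never holds more than three atoms and achieves at most a fraction $5/M$ of the possible decrease in the objective. A second counterexample has integer data in $\mathbb R^4$. Both use the prescribed empty initialization and allow any tie-breaking rule, but they assume exact arithmetic and specially chosen observations. Three atoms is the smallest number at which the solver can be trapped. A greedy variant terminates after $\mathcal O(1/\varepsilon)$ operations for every compact symmetric atomic set.

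## I. Introduction

AST denoises a signal over a dictionary that may be continuous [2]. For line spectra it is a semidefinite program, which becomes expensive for long signals. The solver of Li and Cabric [1] avoids that program. It keeps a short list of weighted atoms, called tuples, and re-optimizes them one at a time. It adds a new tuple only when the current ones pass a stationarity test.

The guarantee behind this design is [1, Theorem 3]: for every symmetric atomic set, observation and tolerance $\varepsilon>0$, finitely many iterations produce an $\varepsilon$-optimal list. The theorem gives no rate, so it is natural to ask which rate can be proved. This work shows that there is none. In exact arithmetic:

- **The solver can run forever on an ordinary LASSO problem.** Four linearly independent atoms and their negatives suffice, even at the heuristic tolerance suggested in [1] (Theorem 1).
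- **It can run forever on complex exponentials.** This happens for $N=13,21,29,\dots$ and their odd multiples, at all sufficiently small tolerances, on suitably tuned observations (Theorem 2). The running time is also unbounded near these observations (Corollary 1).
- **The obstruction is sharp in the number of tuples, and it can be removed.** One or two tuples never trap the solver (Theorem 3). A greedy variant always terminates, with an explicit bound (Theorem 4).

The two counterexamples share a mechanism. Three tuples occupy consecutive positions on a ring of atoms. The rear tuple always finds it strictly better to jump to the front. Each jump leaves the middle tuple with too small an amplitude, so the stationarity test fails and no fourth tuple is ever added.

Section II recalls the solver and earlier work. Sections III and IV give the counterexamples, and Section V gives the positive results. Section VI discusses limitations, and Section VII concludes. Two technical lemmas are proved in the appendices.

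*Notations:* The inner product is $\langle\mathbf x,\mathbf y\rangle=\operatorname{Re}(\mathbf x^{\mathrm H}\mathbf y)$, with norm $\|\cdot\|$. The imaginary unit is $\mathrm i$. The atomic set $\mathcal A$ is a compact subset of $\mathbb R^N$ or $\mathbb C^N$ that is symmetric about the origin and does not contain it. The observation $\mathbf y$ is nonzero.

## II. Preliminaries and Related Work

Let $\mathcal S$ be a finite list of tuples $(c_i,\mathbf a_i)$ with $c_i>0$ and $\mathbf a_i\in\mathcal A$. Its residual is $\mathbf r=\mathbf y-\sum_i c_i\mathbf a_i$. AST is equivalent to minimizing

$$h(\mathcal S)=\sum_i c_i+\frac\zeta2\|\mathbf r\|^2$$

over all lists [1, Theorem 1]. Write $h^*$ for the minimum. The *progress* of a list is

$$\frac{h(\varnothing)-h(\mathcal S)}{h(\varnothing)-h^*},$$

which equals one at a solution.

The solver works with the parameters

$$\zeta'=\zeta+\varepsilon/\|\mathbf y\|^2,\qquad\lambda=1/\zeta'.$$

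To *project* a vector $\mathbf v$ means to choose a minimizer of $\frac12\|\mathbf v-c\mathbf a\|^2+\lambda c$ over $c\ge0$ and $\mathbf a\in\mathcal A$. Suppose all atoms have equal norm and some correlation $\langle\mathbf v,\mathbf a\rangle$ exceeds $\lambda$. Then projection selects an atom of largest correlation and sets $c=(\langle\mathbf v,\mathbf a\rangle-\lambda)/\|\mathbf a\|^2$.

**Algorithm 1** ([1, Algorithm 1], without its iteration cap). Start from the empty list.

1. *Sweep.* For each $i$ in order, *refine* tuple $i$: replace it by the projection of $\mathbf r+c_i\mathbf a_i$, and delete it if the new amplitude is zero.
2. *Gap test.* If $\left|\sum_i c_i-\zeta\langle\mathbf r,\mathbf y-\mathbf r\rangle\right|>\varepsilon$, go to step 1.
3. If $\max_{\mathbf a\in\mathcal A}\langle\mathbf r,\mathbf a\rangle\le1/\zeta$, exit. Otherwise *expand*: append the projection of $\mathbf r$ and go to step 1.

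For $\mu>0$ put $F_\mu(\mathcal S)=\frac12\|\mathbf r\|^2+\mu\sum_i c_i$, so that $h=\zeta F_{1/\zeta}$. If $\mathbf r$ is the residual of $\mathcal S$ and $\mathcal S^\circ$ is any other list, convexity gives

$$F_\mu(\mathcal S)-F_\mu(\mathcal S^\circ)\le\sum_{\mathcal S}c\,(\mu-\langle\mathbf r,\mathbf a\rangle)+\sum_{\mathcal S^\circ}c\,(\langle\mathbf r,\mathbf a\rangle-\mu).\tag{1}$$

No step of the algorithm increases $F_\lambda$. Hence every iterate satisfies $\sum_i c_i\le C:=\|\mathbf y\|^2/(2\lambda)$. Define the *violations* and their weighted sum by

$$v_i=\langle\mathbf r,\mathbf a_i\rangle-\lambda,\qquad G=\sum_i c_iv_i.$$

A tuple that has just been produced by a projection has zero violation.

**Lemma 1.** *If $\sum_i c_i\le C$, the gap test passes when $|G|\le\varepsilon/(2\zeta)$ and fails when $G>3\varepsilon/(2\zeta)$.*

*Proof.* The tested quantity is the absolute value of $(1-\zeta\lambda)\sum_i c_i-\zeta G$. The first term lies between $0$ and $(1-\zeta\lambda)C=\varepsilon/2$. ∎

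The closest earlier result is Powell's example [3]. There, exact minimization over three coordinates strictly decreases a nonconvex function while approaching a cycle of nonstationary points. The idea of descending toward a cycle of ties is his. Such behavior is excluded with two blocks [4], or under suitable uniqueness assumptions on the block minimizers [5]. Bolte and Pauwels [6] gave a smooth convex example in which the iterates do not converge. Hansen, Fleury and Rao [7] noted the risk of cycling when analyzing their own line spectral estimator.

These works leave Algorithm 1 undecided, because neither its objective nor its initial point can be chosen freely. Once the atoms are complex exponentials, only the observation and two scalars remain. For the LASSO with one fixed atom per coordinate, cyclic descent does converge [8]. The failure below comes from allowing a tuple to change its atom. It does not apply to Newtonized orthogonal matching pursuit [9], which performs a fixed number of local refinement rounds.

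## III. A Counterexample with Finitely Many Atoms

The mechanism is easiest to see on a dictionary for which the whole run can be written down.

**Theorem 1.** *Let $M\ge4$ and $\mathbf y=(1,\dots,1)\in\mathbb R^M$. Let $\mathcal A=\{\pm\mathbf a_j\}$, where $\mathbf a_j=2\mathbf e_j-\mathbf e_{j+1}$, the $\mathbf e_j$ are the standard basis vectors, and indices are taken modulo $M$. Suppose*

$$\zeta>1,\qquad0<\varepsilon\le\frac{\zeta}{10}\Big(1-\frac1\zeta\Big)^2.$$

*Then Algorithm 1 never exits, however ties are broken. Every iterate has at most three tuples, progress at most $3/(2M)$, and objective greater than $h^*+\varepsilon$.*

*Proof.* Call the indices $j$ *sites*. We have $\langle\mathbf y,\mathbf a_j\rangle=1$, $\|\mathbf a_j\|^2=5$ and $\langle\mathbf a_j,\mathbf a_{j\pm1}\rangle=-2$. Atoms at other pairs of sites are orthogonal. Put $b=1-\lambda$ and

$$c_t=\frac b3\Big(1-\big(\tfrac25\big)^t\Big),\qquad\text{so that}\qquad5c_1=b,\quad5c_{t+1}=b+2c_t.$$

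This sequence increases strictly and stays below $1/3$. Number the projections by $t$, counting the creation and first refinement of the first tuple together as $t=1$. We show that projection $t$ has amplitude $c_t$.

Projection 1 selects some $\mathbf a_j$ with amplitude $c_1$. Subtracting $c_t\mathbf a_j$ from $\mathbf y$ leaves correlation $1+2c_t$ at the sites $j\pm1$, correlation $1-5c_t\in(-1,1)$ at $j$, and correlation $1$ elsewhere. So, while there are at most two tuples, projection $t+1$ places amplitude $c_{t+1}$ next to the tuple produced by projection $t$.

With one tuple, $G=0$. With two, $G=5c_{t-1}(c_{t+1}-c_{t-1})$, which tends to zero. The gap test therefore passes after finitely many sweeps. At every test so far some correlation is at least $1>1/\zeta$, so the algorithm proceeds to create a third tuple.

From this point on, each projection acts on $\mathbf y$ minus the two most recently produced tuples. Orient and number the ring so that these have amplitudes $c_{t-1},c_t$ at the sites $t-1,t$. The correlations at the sites $t-2,t-1,t,t+1$ are then

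$$1+2c_{t-1},\qquad1-5c_{t-1}+2c_t,\qquad1-5c_t+2c_{t-1},\qquad1+2c_t.$$

All other correlations equal $1$. The last displayed value is strictly the largest in absolute value. Thus projection $t+1$ places amplitude $c_{t+1}$ at site $t+1$, and the pattern repeats.

At the end of a sweep the tuples occupy sites $t-2,t-1,t$. Their violations are $5(c_t-c_{t-2})$, $2c_t$ and $0$. Therefore

$$G\ge2c_{t-1}c_t\ge2c_2^2=\frac{98}{625}b^2>\frac{3\varepsilon}{2\zeta},$$

where we used $b>b_0:=1-1/\zeta$. By Lemma 1, every gap test with three tuples fails.

It remains to bound the objective. A list supported on the atoms $\mathbf a_j$ satisfies

$$\frac{h(\varnothing)-h(\mathcal S)}{\zeta}=b_0\sum_i c_i-\frac12\Big\|\sum_i c_i\mathbf a_i\Big\|^2.$$

The Gram matrix of three consecutive atoms has least eigenvalue $5-2\sqrt2>2$. So this quantity is at most $3b_0^2/4$ for every iterate. Giving amplitude $b_0$ to all $M$ atoms makes it $Mb_0^2/2$. Both claims about the objective follow. ∎

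**Remark 1.** For $M=4$ and $\zeta\ge3$, the theorem covers the heuristic tolerance $\varepsilon=\zeta\|\mathbf y\|^2/99$ of [1].

**Remark 2.** The proof of [1, Theorem 3] infers from convergence of the objective that every tuple becomes stationary. That inference fails here. The objective converges, but the violation of the middle tuple tends to $2b/3$.

## IV. A Counterexample with Complex Exponentials

For odd $N$, index the samples by $|n|\le(N-1)/2$ and put $[\mathbf a(f)]_n=e^{\mathrm inf}$. The set

$$\mathcal A=\{e^{\mathrm i\phi}\mathbf a(f):\phi,f\in\mathbb R\}$$

is the standard atomic set of [1], since the phase absorbs the shift of indices.

**Theorem 2.** *Let $\ell\ge1$ be odd, $k\ge1$, $N=\ell(8k+5)$ and $M=8\ell$. There is $\omega>0$ with the following property. For all $\zeta,\varepsilon>0$ with $\zeta\varepsilon\le\omega$, there is a sum $\mathbf y\in\mathbb C^N$ of $M$ equispaced tones of equal magnitude such that:*

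1. *the AST solution is a sum of $M$ tones at the same frequencies;*
2. *Algorithm 1 never exits, however ties are broken;*
3. *every iterate has at most three tuples, progress at most $5/M$, and objective greater than $h^*+\varepsilon$.*

The new difficulty is that tuples can slide in frequency. The advantage of jumping decays geometrically, so any persistent gain from sliding would stop the motion. We give the tones alternating phases $\pm\vartheta$ and tune $\vartheta$ so that this gain vanishes in the limit.

### A. The Observation and Its Symmetries

Put $p=\pi/M$ and $\sigma=(-1)^k$. For a parameter $\kappa\in(0,1)$, define $\vartheta\in(0,\pi/2)$ by $\cos2\vartheta=-\sigma\kappa$. Let $n_0$ and $n_1$ count the even and odd integers in $[-k,k]$. Set

$$\mathbf y=\frac1M\sum_{j=0}^{M-1}\Big(\frac{\cos\vartheta}{n_0}+\mathrm i(-1)^j\frac{\sin\vartheta}{n_1}\Big)\mathbf a(2pj).\tag{2}$$

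Its nonzero entries are at $n=4\ell j$ with $|j|\le k$. They equal $\cos\vartheta/n_0$ for even $j$ and $\mathrm i\sin\vartheta/n_1$ for odd $j$.

For a site $j\in\mathbb Z_M$ and $\xi=(\varphi,u)$, define the atom

$$\mathbf w_j(\xi)=e^{\mathrm i(-1)^j(\vartheta+\varphi)}\mathbf a(2pj+u).$$

Let $C_0(u)$ and $C_1(u)$ be the averages of $\cos(4\ell ju)$ over the even and odd $j\in[-k,k]$. Let $D(f)=\sin(Nf/2)/\sin(f/2)$. Direct calculation gives

$$\langle\mathbf y,\mathbf w_j(\xi)\rangle=H(\xi):=\cos\vartheta\cos(\vartheta+\varphi)\,C_0(u)+\sin\vartheta\sin(\vartheta+\varphi)\,C_1(u)\tag{3}$$

and $\langle\mathbf w_j(\xi),\mathbf w_m(\xi')\rangle=-Ng_{j-m}(\xi,\xi')$, where

$$g_d(\xi,\xi')=-\frac1N\cos\big(\vartheta+\varphi-(-1)^d(\vartheta+\varphi')\big)\,D(2pd+u-u').\tag{4}$$

By Cauchy–Schwarz, $H\le1$. Equality requires $|C_1(u)|=1$, which forces $u\in2p\mathbb Z$. Hence the largest correlation with $\mathbf y$ is $1$, attained exactly at the $M$ atoms $\mathbf w_j(0)$. Moreover, $\nabla^2H(0)=-\operatorname{diag}(1,\eta)$ for some $\eta>0$.

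Write $\bar\xi=(\varphi,-u)$. Formulas (3) and (4) are unchanged when all site labels are shifted. They are also unchanged when the labels are reflected and every $\xi$ is replaced by $\bar\xi$. We use both relabelings freely.

Put

$$\gamma_d=g_d(0,0),\qquad q_d=\partial_ug_d(0,0),\qquad\alpha=\gamma_1,\qquad\beta=\gamma_2.$$

Note that $\gamma_0=-1$ and $\gamma_{-d}=\gamma_d$. The next lemma, proved in Appendix A, contains all the arithmetic of the construction.

**Lemma 2.** *There is an interval $I=[\kappa_-,\kappa_+]\subset(0,1)$ on which*

$$0<\beta<\alpha<\tfrac15,\qquad\gamma_d\le\beta\quad(2\le d\le M/2),\qquad q_1<0.$$

*In addition, $q_1+q_2$ is positive at $\kappa_-$ and negative at $\kappa_+$.*

### B. Projections in Local Coordinates

Let $\rho>0$ be small and $0<\varepsilon\le\rho^3$. Take

$$\zeta=\frac1{1-\rho}-\frac{\varepsilon}{\|\mathbf y\|^2}.\tag{5}$$

Then $\lambda=1-\rho$ and $1/\zeta=1-\rho+\mathcal O(\rho^3)<1$. Throughout this section, implied constants and the required smallness of $\rho$ depend only on $k$ and $\ell$. In particular, they are uniform in $\kappa\in I$ and in the iteration number.

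The tuple *at site $j$ with coordinates* $X=(s,\xi)$ is $(\rho s/N,\mathbf w_j(\xi))$. Write $\bar X=(s,\bar\xi)$. The following lemma is proved in Appendix B.

**Lemma 3.** *There is a constant $K$ such that the following holds for $B=[1,2]\times\{\|\xi\|\le K\rho\}$. Let $\mathbf v$ be $\mathbf y$ minus one or two tuples, at sites $m$ with coordinates $(s_m,\xi_m)\in B$. Each site $j$ has a candidate $(S_j,\Xi_j)$ with $\|\Xi_j\|\le K\rho$, depending smoothly on these coordinates and on $\kappa$. If $\max_jS_j>0$, the projections of $\mathbf v$ are exactly the candidates with largest $S_j$. Writing $U_j$ for the $u$-component of $\Xi_j$,*

$$S_j=1+\sum_m\gamma_{j-m}s_m+\mathcal O(\rho),\qquad U_j=\frac\rho\eta\sum_mq_{j-m}s_m+\mathcal O(\rho^2),\tag{6}$$

$$\frac{\partial S_j}{\partial s_m}=\gamma_{j-m}+\mathcal O(\rho),\qquad\frac{\partial S_j}{\partial u_m}=-q_{j-m}s_m+\mathcal O(\rho),\qquad\frac{\partial S_j}{\partial\varphi_m}=\mathcal O(1).\tag{7}$$

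*All first derivatives of $\Xi_j$ with respect to $(s_m,\xi_m)$ are $\mathcal O(\rho)$.*

Only two candidates can win a projection.

*One tuple $X$ at site $-1$.* The sum $\sum_m\gamma_{j-m}s_m$ equals $\alpha s$ at the sites $0$ and $-2$, and is at most $\beta s$ elsewhere. Denote the candidate at $0$ by $\Psi(X)$. By reflection, the candidate at $-2$ is $\overline{\Psi(\bar X)}$.

*Tuples $X$ at $-1$ and $X'$ at $-2$.* The sum equals $\alpha s+\beta s'$ at site $0$ and $\beta s+\alpha s'$ at site $-3$. It is negative at the occupied sites and at most $\beta(s+s')$ elsewhere. Denote the candidate at $0$ by $\Phi(X,X')$. The candidate at $-3$ is $\overline{\Phi(\bar X',\bar X)}$.

In both cases the two named sites lead all others by at least $\alpha-\beta+\mathcal O(\rho)$. By (6), the maps $\Psi$ and $\Phi$ take values in $B$, and their $s$-components $\Psi^s,\Phi^s$ exceed $1$. In particular, both residuals just considered have a correlation greater than $1>1/\zeta$.

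### C. The Infinite Run

*Proof of Theorem 2.*

**Step 1: tuning the phase.** Equip $B$ with the norm $|s|+\|\xi\|/\sqrt\rho$. By Lemma 3, the map $X\mapsto\Phi(X,X)$ has Lipschitz constant $\alpha+\beta+\mathcal O(\sqrt\rho)<1/2$. It therefore has a unique fixed point $X_\infty$, which depends continuously on $\kappa$. By (6),

$$u_\infty=\frac{\rho s_\infty}{\eta}(q_1+q_2)+\mathcal O(\rho^2).$$

Lemma 2 shows that $u_\infty$ changes sign on $I$. Fix $\kappa\in I$ with

$$u_\infty=0.\tag{8}$$

This determines $\mathbf y$, independently of $\varepsilon$.

**Step 2: the first two tuples.** Call a difference of coordinates $(e,\Delta\xi)$ *good* if $e>0$ and $\|\Delta\xi\|\le\sqrt\rho\,e$. Define

$$Z_1=(1,0),\qquad Z_{t+1}=\Psi(\bar Z_t).$$

The difference $Z_2-Z_1$ is good, since its $s$-component is $\alpha+\mathcal O(\rho)$ and its $\xi$-component is $\mathcal O(\rho)$. Suppose $Z_t-Z_{t-1}$ is good with $s$-component $e$. By Lemma 3 and the mean value theorem, the next difference has $s$-component $(\alpha+\mathcal O(\sqrt\rho))e$ and $\xi$-component $\mathcal O(\rho)e$. So all these differences are good, they decay geometrically, and $Z_t$ converges.

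Number the projections as in Theorem 1. The first tuple has coordinates $Z_1$ at some site. It passes the gap test, and a second tuple is created. We claim that, as long as there are two tuples, the state after projection $t\ge2$ can be labeled as follows: the newest tuple is $Z_t$ at site $-1$, and the other is $\bar Z_{t-1}$ at site $-2$.

For $t=2$ the two candidates are mirror images, so the claim holds for either choice. For $t\ge2$, formula (6) and $q_1<0$ show that $Z_t$ has a negative $u$-component. By (7), $\Psi^s$ is strictly increasing in $u$ on $B$. Hence

$$\Psi^s(\bar Z_t)>\Psi^s(Z_t).$$

The tuple being refined thus stays at site $-2$ and acquires coordinates $\bar Z_{t+1}$. Reflecting the labels proves the claim for $t+1$.

Both tuples stay at their sites and their coordinates converge. Each has zero violation immediately after its own refinement, so $G\to0$. The gap test therefore passes after some projection $T$, and the algorithm creates a third tuple.

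**Step 3: the tuples move forward forever.** Define

$$X_1=\bar Z_{T-1},\qquad X_2=Z_T,\qquad X_{t+1}=\Phi(X_t,X_{t-1}).$$

Write $X_t=(s_t,\xi_t)$ and $e_t=s_t-s_{t-1}$. We first estimate this sequence, and then show that the algorithm follows it.

Step 2 gives $e_2>0$ and $s_2=1+\alpha s_1+\mathcal O(\rho)$. By (6),

$$e_3=\alpha e_2+\beta s_1+\mathcal O(\rho)\ge\beta/2,\qquad e_4=\alpha e_3+\beta e_2+\mathcal O(\rho)\ge\alpha\beta/4.$$

Since every $\xi_t$ is $\mathcal O(\rho)$, the differences $X_3-X_2$ and $X_4-X_3$ are good. For $t\ge5$, if the two preceding differences are good, Lemma 3 gives

$$e_t=(\alpha+\mathcal O(\sqrt\rho))e_{t-1}+(\beta+\mathcal O(\sqrt\rho))e_{t-2},\qquad\|\xi_t-\xi_{t-1}\|=\mathcal O(\rho)(e_{t-1}+e_{t-2}).$$

By induction, $X_t-X_{t-1}$ is good for all $t\ge3$, and

$$\frac\beta2(e_{t-1}+e_{t-2})\le e_t\le\frac14(e_{t-1}+e_{t-2})\qquad(t\ge5).\tag{9}$$

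Thus $X_t$ converges. Its limit is a fixed point of $X\mapsto\Phi(X,X)$, and hence equals $X_\infty$.

Put $E_t=\sum_{m>t}e_m\le1$. Summing the upper bound in (9) gives $E_t\le e_t+e_{t-1}/2$ for $t\ge4$. The lower bounds on $e_3$ and $e_4$ and the lower bound in (9) then give $E_t=\mathcal O(e_t)$ for all $t\ge3$. Using (8),

$$|u_t|=|u_t-u_\infty|\le\sqrt\rho\,E_t=\mathcal O(\sqrt\rho)\,e_t\qquad(t\ge3).$$

Consequently,

$$\|\xi_t-\bar\xi_{t-1}\|\le\|\xi_t-\xi_{t-1}\|+2|u_t|=\mathcal O(\sqrt\rho)\,e_t\qquad(t\ge3).$$

The bound $\|\xi_t-\bar\xi_{t-1}\|=\mathcal O(\sqrt\rho)e_t$ also holds for $t=2$, because $X_2-\bar X_1=Z_T-Z_{T-1}$ is good.

Suppose now that the two most recently produced tuples are $X_t$ at $-1$ and $X_{t-1}$ at $-2$. By (7) and the mean value theorem, the candidate at $0$ beats the candidate at $-3$ by

$$\Phi^s(X_t,X_{t-1})-\Phi^s(\bar X_{t-1},\bar X_t)=\big(\alpha-\beta+\mathcal O(\sqrt\rho)\big)e_t>0.\tag{10}$$

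The next projection is therefore unique, and it places $X_{t+1}$ at site $0$. Shifting the labels restores the hypothesis. So, unless a gap test with three tuples passes, the algorithm generates $X_3,X_4,\dots$ at consecutive sites.

**Step 4: every later gap test fails.** At such a test the list consists of $X_{t-2},X_{t-1},X_t$ with $t\ge6$. The newest tuple has zero violation. By (3), (4) and (6), the violation of the middle tuple is

$$\rho\big(1-s_{t-1}+\alpha s_t+\alpha s_{t-2}+\mathcal O(\rho)\big)=\rho\big(\alpha s_t-\beta s_{t-3}+\mathcal O(\rho)\big).$$

The violation of the rear tuple is

$$\rho\big(1-s_{t-2}+\alpha s_{t-1}+\beta s_t+\mathcal O(\rho)\big)=\rho\big((1+\beta)(s_t-s_{t-2})+\mathcal O(\rho)\big).$$

Since $s_t$ increases and $s_t\ge1$,

$$G\ge\frac{\rho^2}{N}\big(\alpha-\beta+\mathcal O(\rho)\big)>\frac{3\varepsilon}{2\zeta}.$$

Lemma 1 proves assertion 2.

**Step 5: the objective.** Every iterate has at most three tuples, at consecutive sites. By Gershgorin's theorem, their Gram matrix has least eigenvalue at least $N(1-2\alpha+\mathcal O(\rho))$. Hence

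$$\frac{h(\varnothing)-h(\mathcal S)}\zeta\le\frac{\rho^2}N\Big(\frac{3}{2(1-2\alpha)}+\mathcal O(\rho)\Big)\le\frac{5\rho^2}{2N}.$$

For comparison, place the tuple with coordinates $(1,0)$ at every site. Since

$$n_0\cos^2\vartheta+n_1\sin^2\vartheta=\frac{2k+1-\kappa}2<\frac NM,$$

this list gives

$$\frac{h(\varnothing)-h^*}\zeta\ge\frac{M\rho^2}N\Big(1-\frac{M(2k+1-\kappa)}{4N}+\mathcal O(\rho^2)\Big)\ge\frac{M\rho^2}{2N}.$$

These bounds and $\varepsilon\le\rho^3$ prove assertion 3.

Because $1/\zeta<1$, the intermediate value theorem provides $c>0$ and $\vartheta'\in(0,\pi/2)$ with

$$\cos\vartheta=(1/\zeta+cMn_0)\cos\vartheta',\qquad\sin\vartheta=(1/\zeta+cMn_1)\sin\vartheta'.$$

Give amplitude $c$ to each atom $e^{\mathrm i(-1)^j\vartheta'}\mathbf a(2pj)$. The residual is $1/\zeta$ times the vector (2), with $\vartheta'$ in place of $\vartheta$. Its correlations are at most $1/\zeta$, with equality at these $M$ atoms. By (1) the list is optimal, which proves assertion 1.

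**Step 6: rescaling.** Fix a sufficiently small $\rho$ and set $\omega=\rho^3$. As $\varepsilon$ ranges over $(0,\rho^3]$, the product $\zeta\varepsilon$ given by (5) takes every value in $(0,\omega]$. For $A>0$, the substitution

$$(\mathbf y,\zeta,\varepsilon)\mapsto(A\mathbf y,\zeta/A,A\varepsilon)$$

multiplies all amplitudes and objective values by $A$ and preserves every decision of the algorithm. This covers all pairs with $\zeta\varepsilon\le\omega$. ∎

Although the observations are special, excluding a null set of inputs cannot restore a locally uniform iteration bound.

**Corollary 1.** *Fix an instance from Theorem 1 or 2 and an integer $n$. For every observation sufficiently close to $\mathbf y$, Algorithm 1 with the same $\zeta,\varepsilon$ performs more than $n$ projections.*

*Proof.* Otherwise there are observations tending to $\mathbf y$ whose runs exit within $n$ projections. Along a subsequence, these runs make the same sequence of decisions and all their tuples converge. A limit of projections is a projection.

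The proofs above allow any tie-breaking, and they allow the third tuple to be created after any sweep with two tuples. By induction, the limiting run therefore follows the trajectory described there. Along that trajectory all amplitudes are positive. The exit condition fails strictly with at most two tuples, and the gap test fails strictly with three. Sufficiently late members of the subsequence thus cannot exit, a contradiction. ∎

## V. Guarantees That Remain Valid

Let $\mathcal A$ again be any atomic set as in Section I. Put

$$R=\max_{\mathbf a\in\mathcal A}\|\mathbf a\|,\qquad\tau=\frac1\zeta-\lambda=\frac{\varepsilon}{\zeta\zeta'\|\mathbf y\|^2},\qquad v_+=\max_{\mathbf a\in\mathcal A}\langle\mathbf r,\mathbf a\rangle-\lambda.$$

Changing the amplitude $c_i$ by $\Delta$ changes $F_\lambda$ by $-v_i\Delta+\frac12\|\mathbf a_i\|^2\Delta^2$. This gives three elementary bounds.

- **(a)** If $v_+>0$, expanding lowers $F_\lambda$ by at least $v_+^2/(2R^2)$.
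- **(b)** If $v_i\ge-c_i\|\mathbf a_i\|^2$, refining tuple $i$ lowers $F_\lambda$ by at least $v_i^2/(2R^2)$.
- **(c)** Otherwise, either deleting or refining tuple $i$ lowers $F_\lambda$ by at least $c_i|v_i|/2$.

### A. Three Tuples Are Necessary

The next result is the counterpart, for Algorithm 1, of the two-block theorem in [4].

**Theorem 3.** *If Algorithm 1 never exits, then from some time onward it holds a fixed number $L\ge3$ of tuples.*

*Proof.* Each expansion lowers $F_\lambda$ by at least $\tau^2/(2R^2)$. There are therefore finitely many expansions, and hence finitely many deletions. Eventually $L$ is constant and every gap test fails.

If $L\le1$, then $G=0$ after a sweep, so the test passes. If $L=2$, then $G=c_1v_1$ after a sweep, and failure implies $|G|>\varepsilon/(2\zeta)$. Tuple 1 is refined next. By (b) and (c), this lowers $F_\lambda$ by at least

$$\min\{G^2/(2C^2R^2),\ |G|/2\}.$$

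This amount is bounded away from zero, so it cannot be subtracted infinitely often. ∎

### B. A Greedy Variant

In the counterexamples, the cyclic order reaches the middle tuple only after another jump has removed its violation. The following rule acts on a violation as soon as it is seen. Put $v_-=\max_i(-v_i)$, with $v_-=0$ for the empty list, and $v=\max\{v_+,v_-\}$.

**Algorithm 2.** Start from the empty list and repeat:

1. If $v\le\tau$, exit.
2. If $v=v_+$, expand.
3. Otherwise choose $i$ with $v_i=-v$. Delete tuple $i$ if $c_i\|\mathbf a_i\|^2<v$, and refine it if not.

Its analysis adapts the standard counting of away steps and drop steps [10], [11].

**Theorem 4.** *Algorithm 2 exits after at most*

$$\frac{8R^2\zeta\zeta'^2\|\mathbf y\|^4}{\varepsilon}+2$$

*expansions, refinements and deletions. The returned list satisfies $h(\mathcal S)\le h^*+\varepsilon$.*

*Proof.* No operation increases $F_\lambda$. The total amplitude of every iterate, and of a minimizer of $F_\lambda$, is thus at most $C$. By (1), the error $\Delta=F_\lambda(\mathcal S)-\min F_\lambda$ is at most $2Cv$.

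Each expansion or refinement lowers $\Delta$ by at least

$$\frac{v^2}{2R^2}\ge\frac{\Delta^2}{8C^2R^2}.$$

After $n$ such operations, $\Delta\le8C^2R^2/n$. Hence $\lceil4CR^2/\tau\rceil$ of them bring $\Delta$ to at most $2C\tau$. Each further one lowers it by more than $\tau^2/(2R^2)$, so at most $4CR^2/\tau$ more occur. Deletions cannot outnumber expansions. The total is at most $16CR^2/\tau+2$, which is the stated bound.

At exit, all correlations are at most $1/\zeta$ and $|G|\le C\tau=\varepsilon/(2\zeta)$. The list passes the gap test by Lemma 1. Inequality (1) with $\mu=1/\zeta$ then gives $h(\mathcal S)-h^*\le\varepsilon$. ∎

## VI. Discussion and Future Works

The counterexamples concern exact arithmetic. The margin in (10) is positive at every step but decays geometrically, so rounding can break the cycle. No claim is made that a floating-point implementation runs forever, and the experiments in [1] are not contradicted. Theorem 2 also uses a threshold close to the spectral peak and a tuned phase.

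Two questions remain. The first is whether Algorithm 1 terminates for almost every observation. Corollary 1 rules out a locally bounded iteration count for such a result, but not the result itself. The second is whether nontermination occurs for complex exponentials of even length. The construction above needs odd $N$ for the ring of alternating phases to close up.

## VII. Conclusion

Cyclic coordinate descent for AST can remain a fixed distance from the optimal value forever, even on a noiseless sum of equispaced tones. Its termination theorem therefore admits no quantitative version as stated. The failure requires at least three tuples. For every compact symmetric atomic set, a greedy choice of operation restores termination with an $\mathcal O(1/\varepsilon)$ bound.

## Appendix A: Proof of Lemma 2

Put $\nu=\pi/8$, so that $p=\nu/\ell$ and $Np=k\pi+5\pi/8$. Then

$$\sin Np=\sigma\cos\nu,\qquad\cos Np=-\sigma\sin\nu,\qquad\sin2Np=\cos2Np=-\sin2\nu.$$

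Substitution into (4) and its derivative gives

$$\alpha=\frac{\kappa\cos\nu}{N\sin p},\qquad\beta=\frac{\sin2\nu}{N\sin2p},$$

$$q_1=-\kappa\,\frac{N\sin\nu+\cos\nu\cot p}{2N\sin p},\qquad q_2=\frac{\sin2\nu\,(N-\cot2p)}{2N\sin2p}.$$

Thus $q_1<0$, and $q_1+q_2$ is strictly decreasing in $\kappa$. It vanishes at

$$\kappa_0=\frac{\cos\nu}{\cos p}\cdot\frac{N-\cot2p}{N+\cot\nu\cot p}.$$

Since $1/p\le8N/(13\pi)<N/5$, we have $0<\cot p<N/5$ and $0<\cot2p<N/10$. Together with $p\le\nu$, this gives $0<\kappa_0<1$. As $\cot\nu=1+\sqrt2\in(2.4,2.5)$, at $\kappa_0$ we have

$$\frac\alpha\beta=\cot\nu\cdot\frac{N-\cot2p}{N+\cot\nu\cot p}>\frac{2.4\cdot0.9}{1.5}>1.$$

Take $I\subset(0,1)$ to be a small compact interval with $\kappa_0$ in its interior, on which $\alpha>\beta$. Concavity gives $\sin p\ge(\sin\nu)/\ell$, so $\alpha\le(\cot\nu)/13<1/5$.

It remains to bound $\gamma_d$ for $3\le d\le M/2$. If $\ell=1$, then $\gamma_3=-\kappa(\sqrt2-1)/N$ and $\gamma_4=-1/N$, both negative. If $\ell\ge3$, then $\cos p>0.99$, and

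$$\frac{\sin2p}{\sin3p}=\frac{2\cos p}{4\cos^2p-1}<0.68<\sin2\nu.$$

Hence $|\gamma_d|\le1/(N\sin3p)<\beta$. ∎

## Appendix B: Proof of Lemma 3

First let $(s_m,\xi_m)$ range over $[1,2]\times\{\|\xi\|\le1\}$. By (3) and (4),

$$\langle\mathbf v,\mathbf w_j(\xi)\rangle=H(\xi)+\rho Q_j(\xi),\qquad Q_j(\xi)=\sum_ms_mg_{j-m}(\xi,\xi_m).$$

Choose a small fixed disc about the origin on which $\nabla^2H$ is uniformly negative definite for $\kappa\in I$. Its images under the maps $\mathbf w_j$ are neighborhoods of the $M$ maximizing atoms, and we may take them disjoint. By compactness, correlations with $\mathbf y$ outside these neighborhoods are bounded away from $1$.

For small $\rho$, every atom of largest correlation with $\mathbf v$ therefore lies in one of these neighborhoods. On the disc, $H+\rho Q_j$ is strictly concave and has a unique maximizer $\Xi_j$, which is interior.

Apply the implicit function theorem to $\nabla H+\rho\nabla Q_j=0$. It shows that $\Xi_j$ is smooth in $\rho$, $\kappa$ and the coordinates. At $\rho=0$ it vanishes identically. Thus $\Xi_j$ and its first derivatives in the coordinates are $\mathcal O(\rho)$, which defines $K$. Moreover,

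$$\Xi_j=\rho\operatorname{diag}(1,1/\eta)\nabla Q_j(0)+\mathcal O(\rho^2).$$

Since $\lambda=1-\rho$, the amplitude assigned to $\mathbf w_j(\Xi_j)$ is $\rho S_j/N$ whenever $S_j>0$, where

$$S_j=1+\frac{H(\Xi_j)-1}{\rho}+Q_j(\Xi_j).$$

Now restrict to $\|\xi_m\|\le K\rho$. As $H(\Xi_j)-1=\mathcal O(\rho^2)$, the last two displays give (6). Because $\Xi_j$ is a stationary point, the derivatives of $S_j$ in the coordinates are

$$\frac{\partial S_j}{\partial s_m}=g_{j-m}(\Xi_j,\xi_m),\qquad\nabla_{\xi_m}S_j=s_m\nabla_{\xi'}g_{j-m}(\Xi_j,\xi_m).$$

Finally, $\partial_{u'}g_d=-\partial_ug_d$, and both arguments of $g_{j-m}$ are $\mathcal O(\rho)$. This gives (7). ∎
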